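# A Short Proof of the Structural Lemma in 2-Dimensional Packing, and of the Resulting Approximation Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bansal, Caprara, Jansen, Prädel and Sviridenko showed that 2-dimensional geometric knapsack, with or without 90° rotations, has a polynomial-time approximation scheme when the profit/area ratios of the rectangles lie within a constant factor of one another. We give a short, self-contained proof of this theorem and of the structural lemma behind it. The lemma is proved one coordinate at a time, by counting points in intervals, with no decomposition of the bin into regions. Rotations need no separate argument, and instances of very small total area are reduced to the main algorithm by cutting out the middle of the bin.

## 1 Introduction

Most approximation schemes for packing rectangles first show that some near-optimal packing has a description of constant size, and then search for that description. The first step is hardest when the bin cannot be enlarged. Rounding even one coordinate may then destroy the packing, and flat rectangles can interlock with thin ones along staircases with arbitrarily many steps.

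Bansal, Caprara, Jansen, Prädel and Sviridenko [2] overcame this difficulty for the case in which profits are comparable to areas. Their scheme for 2-Dim Geometric Knapsack yields an asymptotic approximation scheme for the configuration LP of 2-Dim Bin Packing [2, Sect. 2], and it is used in absolute approximation algorithms for bin packing [7]. It rests on a structural lemma which says that flat and thin rectangles can be traded for slices of uniform thickness at a small loss.

In this paper we reprove both the lemma and the scheme. The idea is as follows. We cut the thin rectangles with a family of vertical lines, one in each window of length $\delta$, and widen every segment so obtained to width $\delta$. This adds only $O(\delta)$ to the length of any left-to-right chain of objects. To pay for the increase, we draw no line just to the right of any number that is a sum of widths of wide rectangles. If there are constantly many such widths, this excludes constantly many windows. Yet every chain that contains a segment starts its free space with a stretch of excluded positions, and this stretch absorbs the increase.

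**Basic notions:** In 2-Dim Geometric Knapsack we are given a rectangular bin and a set $I$ of rectangular items, where item $i$ has area $a_i$ and profit $p_i$. We seek a subset of maximum profit, denoted by $\mathrm{opt}(I)$, that can be placed in the bin with sides parallel to the axes and without overlap. In the version with rotations, items may be turned by 90°. All data are rational. A *polynomial-time approximation scheme* (PTAS) finds, for each fixed $\varepsilon>0$, a solution of profit at least $(1-\varepsilon)\,\mathrm{opt}(I)$ in polynomial time.

We scale the axes so that the bin is $[0,1)^2$, and we regard placed rectangles as products of half-open intervals. Each item comes with a list of *shapes* $(w,h)\in(0,1]^2$, and may be packed in any one of them. Without rotations the list has one entry. With rotations, in a bin of any proportions, it has at most two entries, both of area $a_i$. Items that do not fit in any orientation are deleted. For a set $S$ of items, $a(S)$ and $p(S)$ denote total area and total profit.

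**State-of-the-art:** For arbitrary profits, the ratio $2+\varepsilon$ of Jansen and Zhang [9] was improved by Gálvez et al. [6]. Kar, Khan and Wiese [10] then obtained $13/7+\varepsilon$ without rotations and $1.497+\varepsilon$ with rotations, as well as a PTAS for unit profits with rotations. These works also provide a second route to packings with constantly many rectangular containers, after discarding items of small total area. That route starts from the corridor decomposition of Adamaszek and Wiese [1], cuts the corridors into boxes, and repacks each box by a resource augmentation lemma (see [10, Sects. 2 and 3]). We need none of these three tools.

The closest work is [2] itself. Its proceedings version defers four things to a full version: the proof of the structural lemma, the analysis of the algorithm, the case of rotations, and the case of small total area without rotations, for which a separate method is announced. We have not seen the full version, so our comparisons are with the proceedings text. All four parts are proved below.

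**Our results:** We first restate the structural lemma of [2], with an explicit constant. The statement in [2] follows by taking $q=\lceil 1/\varepsilon\rceil$. For positive integers $d,q$, let
$$f(d,q):=q\left((2q+3)(d+q^2+1)^q+d\right).$$

**Lemma 1 (Structural lemma).** *Suppose that a set $L\cup O\cup V$ of rectangles fits into the bin, that the widths in $L\cup O$ and the heights in $L\cup V$ are at least $1/q$, and that $O$ has at most $d$ distinct widths and $V$ at most $d$ distinct heights. Let $H(w)$ be the total height of the members of $O$ of width $w$, and $B(h)$ the total width of the members of $V$ of height $h$. Then, for every $\delta>0$, the set $L$ fits into the bin together with*

- *for each width $w$ in $O$, rectangles of size $w\times\delta$ whose total height lies in $[H(w)-\delta f(d,q),\,H(w)]$, and*
- *for each height $h$ in $V$, rectangles of size $\delta\times h$ whose total width lies in $[B(h)-\delta f(d,q),\,B(h)]$.*

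We call these new rectangles horizontal and vertical *slots*. From the lemma we derive an algorithm with additive error.

**Lemma 2.** *For every fixed $\eta>0$, a solution of profit at least $\mathrm{opt}(I)-\eta$ can be found in polynomial time on instances with arbitrary lists of shapes, provided that $0\le p_i\le wh$ for every shape $(w,h)$ of every item $i$.*

This in turn gives the main theorem of [2].

**Theorem 1.** *For every fixed $r\ge1$, 2-Dim Geometric Knapsack has a PTAS on instances with $p_i/a_i\in[1,r]$ for all $i\in I$. This holds with and without rotations, and for every rectangular bin.*

**Corollary 1.** *Maximizing the area packed into a rectangular bin admits a PTAS, with and without rotations.*

What we offer as new is the proof of Lemma 1 and the reduction for small total area. The outline of the algorithm in Lemma 2 (a gap in the sizes, enumeration of slots, and cells for the small items) comes from [2]. Linear grouping is due to [5,11], and filling containers by solving an assignment problem follows [6]. Because only an additive error is sought, we can dispense with the profit classes of [2] and leave the input unrounded. We make no attempt to improve the running time, whose exponent is a very large function of $r/\varepsilon$.

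We work backwards from the application. Section 2 derives Theorem 1 from Lemma 2, Section 3 derives Lemma 2 from Lemma 1, and Section 4 proves Lemma 1. Apart from the polynomial solvability of linear programming, we use only the three standard observations below, whose proofs we include.

**Next-fit decreasing height:** The first observation is the area guarantee for the shelf algorithm of [3].

**Observation 1.** *Let $u,v>\beta$. Rectangles with both sides at most $\beta$ and total area at most $(u-\beta)(v-\beta)$ can be packed into a $u\times v$ box in polynomial time.*

*Proof.* Place the rectangles by non-increasing height on shelves of width $u$, opening a new shelf whenever the next one does not fit. Let the shelves have heights $h_1\ge\dots\ge h_m$. Each shelf $j<m$ is filled to width more than $u-\beta$ by rectangles of height at least $h_{j+1}$. Hence $h_2+\dots+h_m\le v-\beta$. Moreover $h_1\le\beta$. ∎

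**Chains:** The second observation computes coordinates as longest paths, as in [4,13]. Consider finitely many pairwise disjoint *objects* $J_i\times Y_i$, where $J_i$ and $Y_i$ are nonempty intervals and $J_i$ may be a single point. A *chain* is a set of objects whose $x$-projections $J_i$ are pairwise disjoint. No condition is placed on their $y$-projections.

**Observation 2.** *Give each object a new width $w'_i>0$ such that every chain has total new width at most $c$. Then there are numbers $x_i$, each a sum of new widths of distinct objects, such that the rectangles $[x_i,x_i+w'_i)\times Y_i$ are pairwise disjoint and $x_i+w'_i\le c$ for all $i$.*

*Proof.* Let $x_i$ be the largest total new width of a chain, possibly empty, that lies entirely to the left of $J_i$. Adding $i$ to this chain gives a chain of total new width $x_i+w_i'$, so $x_i+w'_i\le c$. If $Y_i$ meets $Y_j$, then $J_i$ and $J_j$ are disjoint, say with $J_i$ on the left. The extended chain then lies to the left of $J_j$, so $x_j\ge x_i+w'_i$. ∎

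**Vertices:** The third observation is the counting argument behind the Shapley–Folkman lemma [14] and the LP rounding of [12].

**Observation 3.** *Consider a polytope whose nonnegative variables are partitioned into blocks, where the variables of each block sum to 1 and there are at most $d$ further linear constraints. At any vertex, all but at most $d$ blocks are integral.*

*Proof.* With $m$ blocks, a vertex has at most $m+d$ positive variables. Every block contains at least one of them, and every non-integral block contains at least two. ∎

## 2 A PTAS for 2-Dim Geometric Knapsack

Here we deduce Theorem 1 from Lemma 2. Scale the profits so that $a_i/r\le p_i\le a_i$. Let $\varepsilon$ be the required accuracy, and put $\eta:=\varepsilon/(240r)$ and $A:=a(I)$. Call a shape *wide* if $w>1/2$, *tall* if $h>1/2$, and *compact* if it is neither.

Let $S\subseteq I$ have $a(S)\le1/40$, and fix any shape for each of its items. No shape is both wide and tall. The wide shapes have total height at most $2a(S)$, and the tall shapes have total width at most $2a(S)$. Thus each of these two classes fits into the bin on its own, and so does the class of compact shapes, by Observation 1. Consequently
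$$\mathrm{opt}(I)\ge \frac{a(S)}{3r}.\tag{1}$$

**Large total area:** Suppose $A>1/40$. Either one item has area at least $1/80$, or some subset has area in $[1/80,1/40]$. In both cases $\mathrm{opt}(I)\ge1/(240r)$. The error $\eta$ of Lemma 2 is therefore at most $\varepsilon\,\mathrm{opt}(I)$.

**Small total area:** Suppose $A\le1/40$. Let $I_0$ be the set of items that have a compact shape, and put $c:=5A$. We form an instance $I'$ with a $c\times c$ bin from the items of $I\setminus I_0$, by shortening the long side of every shape:
$$\text{wide }(w,h)\mapsto\big(\max\{w-1+c,\,3A\},\;h\big),\qquad \text{tall }(w,h)\mapsto\big(w,\;\max\{h-1+c,\,3A\}\big).$$

*Every packing of items from $I\setminus I_0$ gives a solution of $I'$ with the same items.* A chain contains at most one wide shape. If it contains none, its total width is at most $2A\le c$. If it contains one, of width $w$, then its other members have total width at most $\min\{1-w,2A\}$, so its total new width is at most $c$. Observation 2 thus compresses the packing to width $c$ without changing any $y$-projection. The same argument with the axes exchanged compresses it to height $c$. Hence
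$$\mathrm{opt}(I)\le\mathrm{opt}(I')+p(I_0).\tag{2}$$

*Every solution of $I'$ gives a packing of the same items together with all of $I_0$.* Apply to both coordinates of every corner the increasing map
$$\sigma(x):=\begin{cases}x,&x\le c/2,\\ x+1-c,&x>c/2.\end{cases}$$
The resulting rectangles are disjoint and lie in the unit bin, and no side has become shorter. A shortened side has length at least $3A>c/2$, so it straddles the coordinate $c/2$ and gains $1-c$. Each original shape therefore fits into the corresponding rectangle, and we place it in the lower left corner.

The $y$-projection of a wide item now lies in $[0,c)$ or in $[1-c,1)$, and so does the $x$-projection of a tall item. The square $[c,1-c)^2$, whose side is at least $3/4$, is therefore empty. As $a(I_0)\le(3/4-1/2)^2$, Observation 1 packs the compact shapes of $I_0$ into it.

It remains to solve $I'$. The short side of an original shape of item $i$ is at least $a_i\ge p_i$. So, when the $c\times c$ bin is scaled to a unit square, every new shape of $i$ has area at least $3Ap_i/c^2\ge p_i/(9A)$. Lemma 2 applies with profits $p_i/(9A)$, and it solves $I'$ with error at most $9A\eta$ in the original profits. By (1) with $S=I$, this is at most $\varepsilon\,\mathrm{opt}(I)$. Together with (2), this proves Theorem 1. ∎

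## 3 An Algorithm with Additive Error

We now deduce Lemma 2 from Lemma 1. Let $k:=\lceil9/\eta\rceil$. To a positive integer $q$ we associate the constants
$$d:=kq,\qquad \delta:=\frac1{k\,d\,f(d,q)},\qquad K:=\frac q\delta,\qquad M:=K+(2K+1)^2,\qquad\beta:=\frac1{kM}.$$
Let $q_0:=1$, and let $q_{m+1}$ be the integer $1/\beta$ associated with $q_m$. This sequence is increasing. The algorithm performs the next two steps for each $q\in\{q_0,\dots,q_{k-1}\}$, and returns the best solution it encounters.

**Enumeration of the boxes:** We try every list of at most $K$ *boxes*, each of which is one of the following:

- a shape of an item, which is then *reserved* for that item (no item is reserved twice);
- a horizontal slot $w\times\delta$, where $w$ is the width of some shape in the input;
- a vertical slot $\delta\times h$, where $h$ is the height of some shape in the input.

There are polynomially many lists. Apply Observation 2 in each direction, with the sizes unchanged. It shows that if a list fits into the bin, then it fits with coordinates that are subset sums of its widths and heights (the normal patterns of [8]). So we can find a packing of the list, or reject the list, by testing constantly many placements.

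The lines through the sides of the packed boxes divide the unused part of the bin into at most $(2K+1)^2$ rectangular *cells*.

**Filling the slots and cells:** We regard the slots and cells as *containers*, of which there are at most $M$.

| Container | Accepted shapes | Size of a shape | Capacity |
|---|---|---|---|
| slot $w\times\delta$ | width $\le w$, height $\le\beta$ | its height | $\delta$ |
| slot $\delta\times h$ | height $\le h$, width $\le\beta$ | its width | $\delta$ |
| cell $u\times v$ | both sides $\le\beta$ | its area | $uv-2\beta$ |

Cells whose capacity is not positive are ignored. Any set of accepted shapes whose total size is within the capacity can be packed into the container. In a slot we stack them. In a cell we use Observation 1, noting that $u,v>\beta$ and $uv-2\beta\le(u-\beta)(v-\beta)$.

We solve the LP that fractionally assigns the unreserved items to the containers so as to maximize profit. Each item has a block of variables summing to 1. The block has one variable for every pair of a shape and a container accepting it, and one for leaving the item unpacked. Each container contributes one capacity constraint.

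By Observation 3, an optimal vertex has at most $M$ fractional items. Each of these has a shape with a side at most $\beta$, and hence has profit at most $\beta$. We drop them, losing at most $M\beta=1/k$, and pack the other assigned items and the reserved items.

To prove Lemma 2, it now suffices to exhibit a value of $q$ and a list for which the reserved profit plus the LP value is at least $\mathrm{opt}(I)-8/k$. Fix an optimal packing, and identify each of its items with the shape in which it is packed. Since profit is at most area, we may measure all losses by area.

**Size classification:** The intervals $(1/q_{m+1},1/q_m]$, for $m=0,\dots,k-1$, are disjoint, and an item has only two side lengths. So for some $m$, the packed items with a side in the $m$-th interval have total area at most $2/k$. Discard them and let $q:=q_m$. Every remaining side is either *long* (more than $1/q$) or *short* (at most $\beta$).

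Partition the remaining items into $L$ (both sides long), $O$ (only the width long), $V$ (only the height long), and $S$ (both sides short).

**Rounding the packing:** The items of $O$ have total height at most $q$. Order them by non-increasing width and split them into consecutive groups $O_1,\dots,O_d$ of equal total height, cutting items horizontally where necessary. Each group has total height at most $q/d=1/k$.

Let $\bar w_j$ be the smallest width in $O_j$, and narrow every piece of $O_j$ to width $\bar w_j$ where it stands. Treat $V$ symmetrically. We have only cut and shrunk rectangles, so we still have a packing.

Lemma 1 now provides slots that fit into the bin together with $L$. Each of these boxes has area at least $\delta/q$, so there are at most $K$ of them. They therefore form one of the lists tried by the algorithm, with the items of $L$ reserved. By the upper bounds in Lemma 1, their total area is at most $1-a(S)$.

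**Proof of the approximation guarantee:** We construct a solution of the LP for this list. However the algorithm has placed the boxes, the cells have total area at least $a(S)$. Their total capacity is thus at least
$$a(S)-2\beta(2K+1)^2\ \ge\ a(S)-2/k.$$
Hence all of $S$, except for area at most $2/k$, can be assigned fractionally to the cells.

Next, give the pieces of $O$ their original widths again. For $j<d$, the pieces of $O_{j+1}$ have width at most $\bar w_j$, and their total height equals that of $O_j$. We send them to the slots of width $\bar w_j$.

For each width $w$, the total height sent to the slots of width $w$ is at most the quantity $H(w)$ of the rounded packing. By Lemma 1, all but $\delta f(d,q)$ of this height can be assigned fractionally within the capacities. The unassigned part of $O$, including $O_1$, therefore has total height, and hence area, at most
$$1/k+d\,\delta f(d,q)=2/k.$$
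The same holds for $V$.

We have lost at most $2/k$ on each of the discarded items, $S$, $O$ and $V$. The total is at most $8/k$, as required. ∎

## 4 Proof of the Structural Lemma

We first create the vertical slots, leaving all other rectangles intact.

**Lemma 3.** *Suppose that $W\cup V$ fits into the bin. Suppose also that the widths in $W$ are at least $1/q$ and take at most $D$ values, and that the heights in $V$ are at least $1/q$ and take at most $d$ values. Let $B(h)$ be the total width of the members of $V$ of height $h$, and put*
$$g:=q\left((2q+3)(D+1)^q+d\right).$$
*Then, for every $\delta>0$, the set $W$ fits into the bin together with, for each height $h$ in $V$, slots $\delta\times h$ whose total width lies in $[B(h)-\delta g,\,B(h)]$.*

*Proof.* Fix a packing of $W\cup V$. Cover $[0,1)$ by the *windows* $[(j-1)\delta,j\delta)$, for $j=1,\dots,\lceil1/\delta\rceil$.

Let $X$ be the set of all sums of at most $q$ widths occurring in $W$, with repetitions allowed and with the empty sum included. Then $|X|\le(D+1)^q$. Call a window *bad* if it meets $[s,\,s+(2q+2)\delta]$ for some $s\in X$, and *good* otherwise. At most $(2q+3)(D+1)^q$ windows are bad.

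**Choosing the lines:** Let $n_h(x)$ be the number of members of $V$ of height $h$ whose $x$-projection contains $x$. Then $0\le n_h\le q$ and $\int n_h=B(h)$.

Divide each good window into finitely many intervals $P$ on which all the functions $n_h$ are constant, and pick a point $t_P\in P$. Introduce variables $z_P\ge0$ that sum to 1 within each good window. With $G$ the union of the good windows, impose the constraints
$$\delta\sum_P z_P\,n_h(t_P)=\int_G n_h\qquad\text{for each height $h$ in $V$}.$$
This system has the solution $z_P=|P|/\delta$. By Observation 3, it also has a solution that is integral in all but at most $d$ good windows. For that solution, let $T:=\{t_P:z_P=1\}$.

The set $T$ has at most one point in each good window and none in a bad window. A bad window contributes at most $\delta q$ to $\int n_h$, and a non-integral window contributes at most $\delta q$ to the left-hand side above. Therefore
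$$B(h)-\delta g\ \le\ \delta\sum_{t\in T}n_h(t)\ \le\ B(h).\tag{3}$$

Replace each rectangle $J\times Y$ of $V$ by the segments $\{t\}\times Y$ with $t\in T\cap J$. These segments and the rectangles of $W$ are pairwise disjoint objects. Give each segment the new width $\delta$, and let the rectangles of $W$ keep their widths. By (3), the widened segments are exactly the slots we want. By Observation 2, it only remains to show that every chain has total new width at most 1.

**Bounding a chain:** A chain consists of at most $q$ rectangles of $W$, of total width $s\le1$, and some number $N$ of segments. We must show that $s+N\delta\le1$, and we may assume $N\ge1$.

Let $U$ be the part of $[0,1)$ not covered by the $x$-projections of these rectangles. It has length $1-s$ and is a union of at most $q+1$ intervals. The segments stand at $N$ distinct points of $T\cap U$. Let $t$ be the leftmost of these points.

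The rectangles of the chain that lie to the left of $t$ have some total width $s'\in X$, and $U\cap[0,t)$ has length $t-s'\ge0$. Since $t$ is in a good window,
$$t-s'>(2q+2)\delta.$$
All $N$ points therefore lie in the set $U\cap[t,1)$, which consists of at most $q+1$ intervals of total length less than $1-s-(2q+2)\delta$.

An interval of length $\ell$ meets at most $\ell/\delta+2$ windows, and the $N$ points lie in different windows. Hence
$$N\delta\ \le\ \big(1-s-(2q+2)\delta\big)+2(q+1)\delta\ =\ 1-s.\qquad∎$$

*Proof of Lemma 1.* By area, $|L|\le q^2$. Apply Lemma 3 with $W=L\cup O$ and $D=d+q^2$, so that $g=f(d,q)$. This replaces $V$ by a set $V'$ of vertical slots. The heights in $L\cup V'$ are at least $1/q$ and take at most $d+q^2$ values. We may therefore exchange the axes and apply Lemma 3 once more, with $L\cup V'$ in the role of $W$ and $O$ in the role of $V$. This replaces $O$ by the required horizontal slots. ∎
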